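# The k-Server Problem without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $k$-server problem when distances obey the triangle inequality but need not be symmetric, and the on-line algorithm may have more servers than the $k\ge2$ of the off-line optimum. Suppose that the nonzero distances lie in $L$ intervals of the form $[\theta,\rho\theta]$; distinct points may be at distance zero. We give a deterministic algorithm with $m=\binom{k+2L-1}{2L}$ servers and competitive ratio at most $5\rho m$. This number of servers is exact: with one fewer, no ratio depending only on $k$ and $L$ is possible on all such spaces, even for $\rho=1$ and with randomization. For fixed $k$ and aspect ratio $\Delta$, the algorithm has ratio $O(\log^{k-1}\Delta)$ with $O(\log^{k-1}\Delta)$ servers. The exponent is optimal: on some infinite spaces, every randomized algorithm with any number of servers has ratio $\Omega((\log\Delta/\log\log\Delta)^{k-1})$.

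## 1 Introduction

A *directed space* is a set of points with a nonnegative real function $d$ such that, for all $x,y,z$,

$$d(x,x)=0,\qquad d(x,z)\le d(x,y)+d(y,z).$$

Moving a server from $x$ to $y$ costs $d(x,y)$, which may differ from $d(y,x)$. Setup times of machines behave in this way. So does the cost of moving a checkpoint of a computation forward or backward. We allow distinct points to be at distance zero. A space has *aspect ratio* at most $\Delta$ if, after scaling, its nonzero distances lie in $[1,\Delta]$.

Requests $r_1,r_2,\dots,r_n$ are points of the space. Each must be serviced, by bringing a server to it, before the next is revealed. We compare an on-line algorithm that has $m$ servers, and pays for the moves of all of them, with the best off-line schedule for $k$ servers, whose cost is $\mathrm{opt}$. The algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathrm{opt}$ plus a constant independent of the requests. For a randomized algorithm we take the expected cost on a sequence fixed in advance. Throughout, $k\ge2$.

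The problem is due to Manasse, McGeoch and Sleator [12, 13], and its deterministic symmetric version is now settled. Koutsoupias and Papadimitriou [11] proved that the work function algorithm [5] is $(2k-1)$-competitive with $m=k$. Coester, Koutsoupias and Zbysiński [7] recently improved this to the optimal ratio $k$.

Both proofs use symmetry, and it has long been known that without it, $k$ on-line servers cannot guarantee a ratio that depends only on $k$. The random walk methods of [8, 15] apply to certain asymmetric costs, with ratios that grow linearly in a measure of the asymmetry. The usual remedy for such a situation is to give the algorithm more resources [14]. Additional servers have been studied at length in symmetric spaces [2, 3, 6, 10].

The only corresponding directed result that we know, and the work closest to ours, concerns partial orders. Felsner [9] considered orders of width $k$ whose elements arrive one at a time, each maximal on arrival. He proved that exactly $\binom{k+1}{2}$ chains are needed to partition such orders on-line. In our language this is essentially the case of a single nonzero distance: moving up in the order is free, and every other move costs 1.

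This paper determines how many servers are needed for any number of distance scales. Write

$$B(h,i)=\binom{h+i-1}{i},$$

so that $B(h,0)=B(1,i)=1$ and

$$B(h,i)=B(h,i-1)+B(h-1,i)=\sum_{j=1}^{h}B(j,i-1)\qquad(h\ge2,\ i\ge1).\tag{1}$$

If the nonzero distances lie in $L$ intervals $[\theta,\rho\theta]$, then $m=B(k,2L)$ servers suffice for ratio $5\rho m$ (Theorem 1). With fewer servers the ratio is unbounded over the spaces with at most $L$ nonzero distance values (Theorem 2). Felsner's number is the case $L=1$.

In terms of the aspect ratio, $m=B(k,2L)$ servers give ratio $5m\Delta^{1/L}$. Conversely, with fewer than $B(k,L)$ servers the worst-case ratio is $\Omega(\Delta^{1/L})$, for fixed $k$ and $L$ (Theorem 3). When the number of servers is unrestricted, the best worst-case ratio is

$$(\log\Delta)^{k-1-o(1)}\ \text{ for fixed }k,\qquad 2^{\Theta(\sqrt{\log k\log\Delta})}\ \text{ for }\log\Delta\le k\le\Delta^{o(1)}$$

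(Corollary 2). All upper bounds are deterministic. All lower bounds hold for randomized algorithms and use countably infinite spaces. Only the lower bound of Theorem 2 uses zero distances between distinct points.

Our algorithm is built from the exchange rule with which Agarwal and Garg [1] reproved Felsner's upper bound; see also [4]. Running a separate copy of that rule inside every chain of the next coarser scale would multiply the number of servers by $\binom{k+1}{2}$ at each scale. We avoid this exponential growth by applying the rule to *teams* of different strengths. A team of strength $h$ may refuse requests, but it is always ready for the requests of some $h$ off-line servers. This *covering* property shows that every request is serviced. A *stability* property bounds the cost. The adversary of Theorem 2 extends Felsner's idea of trapping chains where later requests cannot use them.

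## 2 The Nested Exchange Algorithm

Fix $\rho\ge1$ and $\theta_1\ge\dots\ge\theta_L>0$ such that every nonzero distance lies in some interval $[\theta_l,\rho\theta_l]$. The algorithm knows these numbers and $k$.

**Fact 1** *Every distance is at most $\rho\theta_1$. A distance smaller than $\theta_l$ is at most $\rho\theta_{l+1}$ if $l<L$, and is zero if $l=L$.*

Let $u_t$ be the optimal cost of servicing $r_1,\dots,r_t$ with $k$ servers. This is the minimum value of the work function of [5, 11]. It is nondecreasing in $t$, and it is known as soon as $r_t$ arrives. Every schedule has spent at least $u_s$ when it has serviced $r_s$. The triangle inequality therefore gives:

**Fact 2** *Let $s<s'\le t$. If an optimal schedule for $r_1,\dots,r_t$ services $r_s$ and $r_{s'}$ with the same server, then $d(r_s,r_{s'})\le u_t-u_s$.*

We use $u_t$ as a clock.

**Definition 1 (Phases)** *Let $\eta_l$ be the largest integer power of 2 that is at most $\theta_l$. An $l$-phase is a maximal interval of steps $t\ge1$ on which $\lfloor u_t/\eta_l\rfloor$ is constant.*

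**Fact 3** *Every $(l+1)$-phase is contained in an $l$-phase. If $s\le t$ lie in the same $l$-phase, then $u_t-u_s<\theta_l$. The number $P_l$ of $l$-phases is at most $1+2\,\mathrm{opt}/\theta_l$.*

The servers are organized in a fixed hierarchy.

**Definition 2 (Teams)** *A team has a type $(h,l)$, where $1\le h\le k$ is its strength and $0\le l\le L$ is its level. If $h=1$ or $l=0$, the team is a single server. Otherwise it is composite, and its members are $h-j+1$ disjoint teams of type $(j,l-1)$ for each $j=1,\dots,h$.*

Applying (1) twice shows by induction that a team of type $(h,l)$ has $B(h,2l)$ servers.

A composite team of type $(h,l)$ keeps its members in *rows* $F_1,\dots,F_h$, with $|F_i|=i$. Each member is either *free* or *anchored*. At the start of every $l$-phase the team is *reset*: all its members become free, and row $F_i$ receives one member of each strength $1,\dots,i$. This moves no server and does not itself change the internal state of the members. A member becomes anchored when it is handed a request. Its *anchor* is the last request handed to it.

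**Definition 3 (Acceptance)** *A member of a composite team of level $l$ is eligible for $r_t$ if it is anchored at a point $a$ with $d(a,r_t)<\theta_l$, or if it is free and accepts $r_t$. Acceptance is defined as follows.*

- *A team of level 0 accepts every request.*
- *A team of type $(1,l)$ with $1\le l<L$ accepts $r_t$ if it has never serviced a request, or if its last request $r_q$ satisfies $d(r_q,r_t)<u_t-u_q+\theta_{l+1}$.*
- *A composite team accepts $r_t$ if one of its members is eligible for $r_t$.*

**Definition 4 (Nested Exchange Algorithm)** *The algorithm has one team of type $(k,L)$, called the root. At step $t$ it computes $u_t$, performs the resets that are due, and hands $r_t$ to the root. A single server that is handed $r_t$ moves to it. A composite team that is handed $r_t$ does the following.*

1. *It finds the smallest $i$ such that $F_i$ has a member eligible for $r_t$.*
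2. *It hands $r_t$ to an eligible member $z\in F_i$. If possible, it chooses the member that received the team's previous request.*
3. *If $i>1$, it replaces the pair $(F_{i-1},F_i)$ by $(F_i-z,\ F_{i-1}+z)$.*

Step 3 preserves the sizes of the rows and leaves $z$ in row $i$. We still have to show that Step 1 always succeeds.

## 3 Covering and Stability

We first check that an accepted request can be passed down to a server.

**Lemma 1** *A member that is eligible for $r_t$ accepts $r_t$.*

**Proof.** For a free member this is the definition. Let $z$ be an anchored member of a team of level $l$. Its last request $r_q$ came in the current $l$-phase, and $d(r_q,r_t)<\theta_l$. If $z$ is a single server, it accepts by Definition 3. If $z$ is composite, it has not been reset since step $q$, by Fact 3. So one of its own members is anchored at $r_q$. That member is eligible, because $\theta_l\le\theta_{l-1}$. □

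It remains to show that the root accepts every request. Fix a step $t$, and assume that $r_1,\dots,r_{t-1}$ have been serviced. Fix an optimal schedule for $r_1,\dots,r_t$, and let $\sigma(s)$ be the off-line server that services $r_s$ in it. This schedule is used only in the analysis, and it may be different for each $t$.

The *state at $s$* is the state of the algorithm after the resets of step $s$ and before $r_s$ is handed down. A team *covers* the off-line server $a$ at $s$ if, frozen in its state at $s$, it accepts every $r_{s'}$ with $s\le s'\le t$ and $\sigma(s')=a$.

**Lemma 2 (Covering Lemma)** *If $s\le t$ lie in the same $l$-phase, then every composite team of type $(h,l)$ covers at least $h$ off-line servers at $s$.*

**Proof.** We use induction on $l$. Say that a member *guards* $a$ at $s$ if, frozen in its state at $s$, it is eligible for every $r_{s'}$ with $s\le s'\le t$ and $\sigma(s')=a$. We show that at each step $s\le t$ of the phase:

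$(*)$ Every member can be labeled with an off-line server that it guards, so that the labels within each row are distinct.

The labels of $F_h$ then prove the lemma.

Let $s$ be the first step of the phase, so that all members are free. We claim that a member of strength $j$ guards at least $j$ servers.

- A member of level 0, or a single server that has never been used, guards all $k$.
- For a composite member the claim is the induction hypothesis, since $s$ and $t$ lie in the same $(l-1)$-phase.
- Any other member has type $(1,l-1)$ with $l\ge2$, and has a last request $r_q$. If $s\le s'\le t$ and $\sigma(s')=\sigma(q)$, Facts 2 and 3 give
$$d(r_q,r_{s'})\le u_t-u_q<u_{s'}-u_q+\theta_l.$$
So this member guards $\sigma(q)$.

Row $F_i$ has one member of each strength $1,\dots,i$. Choosing labels greedily in this order gives $(*)$.

Now suppose that $(*)$ holds at $s<t$. Neither the team nor any team inside it is reset at step $s+1$. If $r_s$ is not handed to the team, its state does not change.

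Otherwise $r_s$ goes to some $z\in F_i$, and all other members keep their states and labels. The anchor of $z$ becomes $r_s$. If $s<s'\le t$ and $\sigma(s')=\sigma(s)$, then $d(r_s,r_{s'})\le u_t-u_s<\theta_l$. Hence $z$ guards $\sigma(s)$ at $s+1$, and we give it this label. For $i=1$ we are done. For $i>1$, no member of $F_{i-1}$ was eligible for $r_s$, so none of them has the label $\sigma(s)$. Thus both $F_{i-1}+z$ and $F_i-z$ have distinct labels. □

Take $s=t$. The root covers all $k$ off-line servers, and in particular $\sigma(t)$, so it accepts $r_t$. By Lemma 1 and induction on $t$, the algorithm services every request.

We turn to the cost. Let $Y$ be a team other than the root. A request handed to $Y$ is an *opening* if $Y$ was free, and a *continuation* otherwise. If the parent of $Y$ has level $l$, then $Y$ has at most $P_l$ openings. Let $c(Y)$ be the sum, over the continuations of $Y$, of the distance from its anchor to the new request.

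**Lemma 3 (Stability Lemma)** *Let $X$ be a composite team of type $(h,l)$ other than the root. Then*

$$\sum_{Y\text{ a member of }X}c(Y)\ \le\ c(X)+h\rho\,\theta_{l+1}P_{l+1}.$$

**Proof.** Consider the requests handed to $X$ during one $(l+1)$-phase. The team $X$ is not reset between them. All but the first are continuations of $X$, so the distance from each to the next is less than $\theta_{l+1}\le\theta_l$.

Suppose that one of them goes to a member $z$ in row $i$. Afterwards $z$ is still in row $i$, and it is eligible for the next one. So the next one goes either to $z$ again or to a row of smaller index. The receiving member therefore changes at most $h-1$ times.

A request that goes to the same member as its predecessor in this phase contributes equally to $\sum_Yc(Y)$ and to $c(X)$. There are at most $h$ other requests. Each of them is either an opening of a member, which contributes nothing, or a continuation at distance less than $\theta_l$. By Fact 1 such a distance is at most $\rho\theta_{l+1}$. Summing over the $(l+1)$-phases proves the lemma. □

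**Theorem 1** *Suppose that the nonzero distances of a directed space lie in $L$ intervals $[\theta_l,\rho\theta_l]$. The Nested Exchange Algorithm uses $m=\binom{k+2L-1}{2L}$ servers and is $5\rho m$-competitive against $k$ off-line servers.*

**Proof.** Put $D=\rho\theta_1$. By Fact 3,

$$\rho\,\theta_lP_l\le2\rho\,\mathrm{opt}+D\qquad(1\le l\le L).\tag{2}$$

A composite team of strength $h\ge2$ has $\binom{h+1}{2}\ge h+1$ members. In a rooted tree with $m$ leaves, the sum over internal nodes of the number of children minus one is $m-1$. So the strengths of all composite teams sum to less than $m$.

By Fact 1, $c(Y)=0$ for every member $Y$ of the root. Summing Lemma 3 over the other composite teams, and using (2), we get

$$\sum_{Y\text{ a single server}}c(Y)\le m(2\rho\,\mathrm{opt}+D).$$

The remaining moves are the openings of single servers. A server of level 0 has at most $P_1$ openings, each of cost at most $\rho\theta_1$. Their total is at most $2\rho\,\mathrm{opt}+D$.

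Any other server has type $(1,l)$ with $l\ge1$. Its first opening costs at most $D$. A later opening, from $r_q$ to $r_t$, costs less than $u_t-u_q+\theta_{l+1}$. The intervals $(q,t]$ are disjoint, so the total is at most

$$D+\mathrm{opt}+\theta_{l+1}P_{l+1}\le3\,\mathrm{opt}+2D.$$

Altogether the algorithm pays at most $5\rho m\cdot\mathrm{opt}+3mD$. □

Taking $\theta_l=\Delta^{1-l/L}$ and $\rho=\Delta^{1/L}$ gives:

**Corollary 1** *On every directed space of aspect ratio at most $\Delta$, and for every $L\ge1$, there is a deterministic algorithm with $m=B(k,2L)$ servers and ratio at most $5m\Delta^{1/L}$.*

## 4 An Adversary for the Exact Number of Servers

Our adversaries create a new point for every request, and choose its distances from the earlier points as they go. This can be done inside one fixed space.

Let $V$ be a finite set of nonnegative numbers with $\max V>0$. A *history* is a sequence $x_0,\dots,x_n$ with values $d(x_a,x_b)\in V$ for $a<b$, such that

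$$d(x_a,x_c)\le d(x_a,x_b)+d(x_b,x_c)\qquad(a<b<c).\tag{3}$$

The points of the space $\mathcal M(V)$ are the histories. If $x$ is a proper prefix of $y$, then $d(x,y)$ is the value recorded in $y$ between their last elements. All other distances between distinct histories are $\max V$.

This is a directed space. Indeed, if $x,y,z$ are distinct and both $d(x,y)$ and $d(y,z)$ are less than $\max V$, then $x$ is a prefix of $y$ and $y$ is a prefix of $z$, so (3) applies. In all other cases the triangle inequality is trivial. All servers start at the history $x_0$.

By the triangle inequality we may assume that the on-line algorithm moves only the server that services the request. Our adversaries base their decisions only on expectations over the random choices of the algorithm. The resulting request sequence is therefore fixed in advance.

A *game* is a rule for generating a finite block of consecutive requests, together with the distances inside that block. A *play* is one execution of a game, and it ends either *completed* or *abandoned*. Statements about plays hold for every algorithm and every preceding history. We write $\mu(C)$ for the expected number of on-line servers currently located in a set $C$ of points.

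In this section, $A$ denotes the expected on-line cost of a play. We write $O_h$ for the least cost of servicing it with $h$ servers when the first move of each server is free.

**Lemma 4** *For every $l\ge0$ and $0<\varepsilon<1$ there are numbers $0=\delta_0<\delta_1<\dots<\delta_l$, an integer $T$, and games $H(1,l),\dots,H(k,l)$ with the following properties. Every play of $H(h,l)$ has at most $T$ requests, uses only the distances $\delta_0,\dots,\delta_l$, and satisfies (3). Moreover:*

- *if it is completed, then its set $C$ of points has $\mu(C)\ge B(h,2l)-\varepsilon$ at the end;*
- *if it is abandoned, then $A\ge1$ and $O_h\le\varepsilon A$.*

**Proof.** For $l=0$ the game requests one point and is completed. Let $l\ge1$. Take the games of level $l-1$ for $\varepsilon'=\varepsilon/(4k^2)$, and let $T'$ bound their lengths. Put $n_0=0$ and $n_j=B(j,2l-1)$ for $j\ge1$. By (1),

$$n_j=n_{j-1}+B(j,2l-2),\qquad n_1+\dots+n_h=B(h,2l).$$

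Choose an integer $R$ with $2^{-R}n_k\le\varepsilon'$. Choose positive integers $\beta_1,\beta_2,\dots$ with

$$T'\delta_{l-1}(\beta_1+\dots+\beta_{b-1})\le\varepsilon\beta_b/2.\tag{4}$$

*Nodes.* A play of $H(h,l)$ is a sequence of *nodes*, each with an *order* $j\le h$. To create the $b$-th node, we play $H(j,l-1)$ repeatedly, with distance 0 from each of these plays to the later ones. The node is finished as soon as one play is completed. If instead $\beta_b$ plays are abandoned, we abandon $H(h,l)$.

The nodes are partially ordered, each new node being maximal. The distance from a point of one node to a point of a later node is 0 if the later node is above the earlier one, and $\delta_l$ otherwise. We choose $\delta_l>\delta_{l-1}$ below. A move of length $\delta_l$ between two nodes is *long*.

Condition (3) holds inside a node by induction, and it is trivial when $d(x_a,x_c)=0$. If $x_a$ and $x_c$ lie in incomparable nodes, transitivity forces one of $d(x_a,x_b)$ and $d(x_b,x_c)$ to be $\delta_l$.

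*The order of play.* We maintain $h$ off-line servers and assign each finished node to one of them. The *tip* of a server is the last node assigned to it, if there is one.

A procedure $\Pi_j$ acts on $j$ of these servers. It returns a set $C$ of nodes that it has created, and names one of the $j$ servers as the *owner*. The procedure $\Pi_0$ does nothing and returns the empty set. For $j\ge1$, start with $C=\emptyset$ and any owner, and repeat the following $R$ times.

1. Run $\Pi_{j-1}$ on the $j-1$ servers other than the owner. Let $C'$ be the set returned.
2. Create a node $Y$ of order $j$. It is above the tips of all $j$ servers, above everything below those tips, and above nothing else.
3. If now $\mu(C)\ge\mu(C')$, replace $C$ by $C+Y$. Otherwise replace $C$ by $C'+Y$, and take the owner of $C'$ as the new owner. In both cases assign $Y$ to the owner.

Call a set of nodes *hidden* from a server if the tip of that server is neither in the set nor above one of its nodes. After each repetition, $C$ is hidden from the $j-1$ servers other than the owner. In the first case of Step 3, this is because Step 1 built only on tips from which $C$ was hidden. In the second case, $C'$ is hidden from the old owner because its tip is older than all of $C'$, and from the remaining servers by induction. Adding the newest node $Y$ preserves the property.

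The game $H(h,l)$ runs $\Pi_h$, sets its owner aside, runs $\Pi_{h-1}$ on the other servers, and continues in this way down to $\Pi_1$. The number of nodes is at most some $b^*$ depending only on $k$ and $R$. We can thus take $T=T'(\beta_1+\dots+\beta_{b^*})$. Choose $\delta_l$ so large that

$$\varepsilon'\delta_l\ge1+T\delta_{l-1}/\varepsilon.$$

If all nodes are finished, the play is completed when the expected number of long moves is less than $\varepsilon'$. Otherwise it is abandoned.

*Abandoned plays.* Service each finished node with the server to which it is assigned. That server enters the node at no cost, and pays at most $\beta_bT'\delta_{l-1}$ inside the $b$-th node.

Suppose that the play is abandoned within the $b$-th node, of order $j$. Then $A\ge\beta_b\ge1$. There are $j$ off-line servers that can enter this node at no cost, and they can service it for at most $\varepsilon'A$. By (4), $O_h\le\varepsilon\beta_b/2+\varepsilon'A\le\varepsilon A$.

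If the play is abandoned at the end, then $A\ge\varepsilon'\delta_l\ge1$ and $O_h\le T\delta_{l-1}\le\varepsilon A$.

*Completed plays.* We show by induction on $j$ that in a completed play, every call of $\Pi_j$ ends with

$$\mu(C)\ge n_j-3j\varepsilon'.\tag{5}$$

Suppose that a repetition starts with $\mu(C)=a$. No node created in Step 1 is above a node of $C$, so on-line servers can leave $C$ only by long moves. After Step 1 we therefore have

$$\mu(C)+\mu(C')\ge a-\varepsilon'+n_{j-1}-3(j-1)\varepsilon'.$$

During Step 2 servers move only to points of $Y$, so $\mu(C)+\mu(C')+\mu(Y)$ does not decrease. The last play in $Y$ is completed, so at the end $\mu(Y)\ge B(j,2l-2)-\varepsilon'$. Adding the two bounds gives

$$\mu(C+Y)+\mu(C'+Y)\ge a+n_j-(3j-1)\varepsilon'.$$

Step 3 keeps at least half of this sum. After $R$ repetitions the deficit $n_j-\mu(C)$ is at most $2^{-R}n_j+(3j-1)\varepsilon'$. This proves (5).

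The sets returned by the outermost calls $\Pi_h,\dots,\Pi_1$ are disjoint. Each is hidden from all off-line servers used afterwards, so it loses on-line servers only by long moves. At the end, the expected number of servers in their union is at least

$$\sum_{j=1}^h(n_j-3j\varepsilon')-\varepsilon'\ge B(h,2l)-\varepsilon.\qquad\square$$

**Theorem 2** *Let $L\ge1$ and $m<\binom{k+2L-1}{2L}$. For every $c$ there is a countable directed space, with zero distances allowed and at most $L$ distinct nonzero distances, on which no randomized algorithm with $m$ servers is $c$-competitive against $k$ off-line servers.*

**Proof.** We may assume $c\ge1$. Apply Lemma 4 with $l=L$ and $\varepsilon<1/c$, and use the space $\mathcal M(\{\delta_0,\dots,\delta_L\})$. Play $H(k,L)$ repeatedly, with distance 0 from all earlier points to each new play. Since $m\le B(k,2L)-1$, no play is completed. So the expected on-line cost grows without bound, while the off-line cost is at most $\varepsilon$ times as large. □

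Theorems 1 and 2 show that $\binom{k+2L-1}{2L}$ is exactly the number of servers needed for a bounded ratio over all spaces with at most $L$ nonzero distances.

## 5 An Adversary for the Aspect Ratio

The distances in Lemma 4 grow too quickly to give good bounds in terms of $\Delta$. We now describe a game that traps fewer servers but uses geometrically spaced distances.

Fix $\ell\ge1$ and $c\ge1$, and put

$$M=B(k,\ell),\qquad\lambda=4k^3M^2c.$$

The space is $\mathcal M(\{1,\lambda,\dots,\lambda^\ell\})$.

**Definition 5** *For $1\le h\le k$ and $0\le i\le\ell$, the game $G(h,i)$ is as follows. If $h=1$ or $i=0$, request one point; the play is completed. Otherwise there are two parts.*

- *The head is one play of $G(h,i-1)$. If it is abandoned, abandon $G(h,i)$.*
- *The tail is a sequence of plays of $G(h-1,i)$. After each, let $X$ be the expected on-line cost of the tail so far. If $X\ge\lambda^i/M$, abandon $G(h,i)$. Otherwise, complete $G(h,i)$ if the last play was completed, and start another play if it was abandoned.*

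*The distance from a point of the head to a point of the tail is $\lambda^i$. The distance from a point of one play in the tail to a point of a later one is 1.*

By induction every abandoned play has expected cost at least $\lambda/M$, so every tail ends. Condition (3) also holds by induction: if $x_a$ is in the head and $x_c$ is in the tail, one of $d(x_a,x_b)$ and $d(x_b,x_c)$ is $\lambda^i$.

In this section, $A$ is the expected on-line cost of all requests of a play except the first. We write $O_j$ for the least cost of servicing the play with $j$ servers when the first move of each server costs 1. Let $\chi$ be 1 for a completed play and 0 for an abandoned one.

**Lemma 5** *Every play of $G(h,i)$ has the following properties.*

*(a) If it is completed, the expected number of on-line servers used in it is at least $B(h,i)-(B(h,i)-1)/M$.*

*(b) $O_1\le2(h-1)M^2A+\chi\,(2B(h,i)-1)\lambda^i$.*

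*(c) If it is completed, then $O_1\le4kM\lambda^i$.*

*(d) If $i\ge1$, then $O_h\le(h-1)A/(kc)+4\chi\,hkM\lambda^{i-1}$.*

**Proof.** We use induction on $h+i$. All parts are clear when $h=1$ or $i=0$. If the head is abandoned, then $i\ge2$, and (b) and (d) are inherited from the head.

So assume that the head is completed and that there is a tail, of expected cost $X$. Then $A=A(\text{head})+X$, and the values of $A$ for the plays in the tail sum to at most $X$. Only the last of these plays can be completed. If $\chi=0$, then $X\ge\lambda^i/M$.

(a) A server used in both the head and the tail pays $\lambda^i$ during the tail. Since $X<\lambda^i/M$, the expected number of such servers is less than $1/M$. Add the bounds for the head and for the last play of the tail, subtract $1/M$, and use (1).

(b) A single server passes from the head to the tail once, at cost $\lambda^i$. By induction and (1),

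$$\begin{aligned}O_1&\le2(h-1)M^2A(\text{head})+2(h-2)M^2X\\&\qquad+\big(2B(h,i-1)-1+1+2B(h-1,i)-1\big)\lambda^i\\&=2(h-1)M^2A-2M^2X+(2B(h,i)-1)\lambda^i.\end{aligned}$$

This proves (b) if $\chi=1$. If $\chi=0$, then $2M^2X\ge2M\lambda^i$, which exceeds the last term because $B(h,i)\le M$.

(c) In a completed play the head, its own head, and so on are all completed. Hence $A\le(\lambda+\dots+\lambda^i)/M\le2\lambda^i/M$. Part (b) gives $O_1\le4(k-1)M\lambda^i+2M\lambda^i$.

(d) Use one server for the head and the other $h-1$ for the tail. Each of those $h-1$ servers enters any play of the tail at cost 1. Apply (c) to the head and (d) to the plays of the tail:

$$\begin{aligned}O_h&\le4kM\lambda^{i-1}+\frac{(h-2)X}{kc}+4(h-1)kM\lambda^{i-1}\\&\le\frac{(h-1)A}{kc}-\frac{X}{kc}+4hkM\lambda^{i-1}.\end{aligned}$$

This proves (d) if $\chi=1$. If $\chi=0$, then $X/(kc)\ge\lambda^i/(Mkc)=4k^2M\lambda^{i-1}$, which is at least the last term. □

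**Theorem 3** *Let $\ell\ge1$, $M=\binom{k+\ell-1}{\ell}$ and $\Delta\ge1$. Each of the following holds on some countable directed space in which all distances between distinct points lie in $[1,\Delta]$.*

*(i) Every randomized algorithm with fewer than $M$ servers has ratio at least $\Delta^{1/\ell}/(4k^3M^2)$ against $k$ off-line servers.*

*(ii) If $\Delta\ge(4k^3M^3)^\ell$, every randomized algorithm with any number of servers has ratio at least $(M-1)/(k+2)$ against $k$ off-line servers.*

**Proof.** (i) Put $c=\Delta^{1/\ell}/(4k^3M^2)$. If $c<1$, it suffices to request new points in an infinite uniform space. Otherwise we have $\lambda^\ell=\Delta$. Play $G(k,\ell)$ repeatedly, with distance 1 from all earlier points to each new play. By Lemma 5(a), a completed play would use more than $M-1$ servers in expectation, so all plays are abandoned. By Lemma 5(d), each has $O_k\le A/c$. The on-line cost grows without bound, so the ratio is at least $c$.

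(ii) Take $c=M$ and put $D=\lambda^\ell\le\Delta$. The sequence consists of rounds. The distance from every point before a round to every point in it is $D$. A round starts with a single request, its *gate*, and continues with plays of $G(k,\ell)$. The distance from the gate and from the earlier plays of the round to each new play is 1. Condition (3) holds as before.

The round ends after the first play at whose end the expected on-line cost $Z$ of the round is at least $(M-1)D$. Every on-line server used in the round pays $D$ to enter it. So a completed play ends the round, by Lemma 5(a), and at most one play of the round is completed.

The off-line schedule brings all $k$ servers to the gate and then uses Lemma 5(d). It pays at most

$$kD+\frac ZM+4k^2M\lambda^{\ell-1}\le(k+1)D+\frac ZM\le\frac{k+2}{M-1}\,Z.$$

Repeating rounds proves the bound. □

Let $\mathcal R(k,\Delta)$ be the supremum, over directed spaces of aspect ratio at most $\Delta$, of the best ratio achievable against $k$ off-line servers with any finite number of on-line servers. The next statement holds whether or not randomization is allowed. Logarithms are binary.

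**Corollary 2** *For fixed $k\ge2$ and $\Delta\to\infty$,*

$$\Omega\!\left(\Big(\frac{\log\Delta}{\log\log\Delta}\Big)^{k-1}\right)\le\mathcal R(k,\Delta)\le O\big(\log^{k-1}\Delta\big).$$

*For $\log\Delta\le k\le\Delta^{o(1)}$, we have $\mathcal R(k,\Delta)=2^{\Theta(\sqrt{\log k\log\Delta})}$.*

**Proof.** For fixed $k$ we have $B(k,i)=\Theta(i^{k-1})$. The upper bound is Corollary 1 with $L=\lceil\log\Delta\rceil$. For the lower bound take $\ell=\lfloor a\log\Delta/\log\log\Delta\rfloor$. If the constant $a=a(k)>0$ is small enough, Theorem 3(ii) applies.

In the second range we use $(k/i)^i\le B(k,i)\le k^i$. The upper bound is Corollary 1 with $L=\lceil\sqrt{\log\Delta/\log k}\,\rceil$. For the lower bound take $\ell=\lfloor\sqrt{\log\Delta/(8\log k)}\rfloor$, which tends to infinity. Then $(4k^3M^3)^\ell\le k^{8\ell^2}\le\Delta$. Also $\ell\le\sqrt k$, so $M\ge k^{\ell/2}$. Theorem 3(ii) gives ratio $k^{\Omega(\ell)}$. □

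## 6 Research Directions

The number of servers is exact in terms of distance scales, but two gaps remain in terms of the aspect ratio. Fix $k$ and $m\ge\binom{k+1}{2}$, and let $\ell$ be the largest integer with $B(k,\ell)\le m$. Our results place the exponent of $\Delta$ between $1/(\ell+1)$ and $1/\lfloor\ell/2\rfloor$, and we do not know its value. The algorithm uses only the minimum of the work function. The other values show how soon an idle server could become useful, and they may help to close this gap. We also do not know whether the $\log\log\Delta$ factor in Corollary 2 belongs in the answer.

Our lower bounds use infinite spaces. It would be interesting to know whether, on directed spaces with $N$ points and arbitrary aspect ratio, a number of servers polylogarithmic in $N$ gives a ratio polylogarithmic in $N$ for every fixed $k$.
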